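# Curvature and Complexity in Sequential Decision Problems with Smooth Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimal strategies in finite horizon Markov decision processes whose runs end in one of $k\ge3$ fixed consequences. The decision criterion is fixed but arbitrary, provided that it is smooth, efficiently computable, and quantitatively continuous and increasing for stochastic dominance. We prove that an $\varepsilon$-optimal mixed strategy can be found in time polynomial in the instance size and $\log(1/\varepsilon)$ if the criterion is quasi-concave, and that the problem is NP-hard for every other such criterion. For pure strategies, the dividing line is the betweenness axiom. We then quantify the difficulty. If an indifference surface is curved against mixing in $r$ directions, the strong exponential time hypothesis excludes a running time $\varepsilon^{-\beta}\,\mathrm{poly}$ for every $\beta<r/2$. For mixed strategies, the exponent $r/2$ is attained for generic criteria that are smooth up to the boundary. It is also attained for rank dependent utility with the usual non-concave weighting functions, where it equals $(k-2)/2$. Finally, we classify the mixed strategy problem for rank dependent utility in decision trees, under the same regularity assumptions and with the utilities in the input.

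## Introduction

A planner acting under risk selects a strategy. Each strategy induces a lottery on the consequences, and a decision criterion ranks these lotteries. With expected utility (EU), the best strategy is found by rolling back, because EU satisfies the independence axiom. Since Allais (1953), many criteria have been designed to violate this axiom. They include weighted utility (Chew, 1983), cumulative prospect theory (Tversky and Kahneman, 1992) and rank dependent utility, or RDU (Quiggin, 1993).

For these criteria, rolling back is no longer valid. Which of them can be optimized efficiently by some other method? The answer depends on the agent's attitude towards mixing.

**Example 1.** *Take three consequences with utilities $0$, $1$ and $4$, and let $L$ yield $1$ for sure. An RDU agent with weighting function $\varphi(p)=\sqrt p$ is indifferent between $L$ and receiving $4$ with probability $1/16$ (otherwise $0$). Tossing a fair coin between the two raises her value from $1$ to about $1.26$. An agent with $\varphi(p)=p^2$ is indifferent between $L$ and receiving $4$ with probability $1/2$. For her, the coin lowers the value to $0.75$. We shall see that optimizing over mixed strategies is polynomial for the first agent and NP-hard for the second, already with these three consequences.*

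Jeantet and Spanjaard (2008) proved that finding an RDU-optimal pure strategy in a decision tree is NP-hard. Their reduction tailors both the consequences and the weighting function to the instance. They closed by pointing to three extensions: other criteria compatible with stochastic dominance, Markov decision processes (MDPs), and mixed strategies.

Later work has mostly treated one model at a time. Jeantet and Spanjaard (2011) obtained a linear program for mixed strategies in a risk-seeking subclass of RDU. Gilbert and Spanjaard (2017) showed that weighted utility is polynomial in decision trees, and that skew-symmetric bilinear utility is polynomial for mixed strategies and NP-hard for pure ones. Mannor and Tsitsiklis (2011) proved hardness for the mean and variance of accumulated rewards. For cumulative prospect theory in MDPs, Brihaye et al. (2025) gave exponential time and fixed-parameter upper bounds. More generally, concave criteria are known to be tractable (e.g., Hazan et al., 2019), and the Pareto set can be approximated when there are few consequences (Etessami et al., 2008). Marthe, Garivier, and Vernade (2023) characterize the criteria that dynamic programming optimizes exactly, which leaves other algorithms open.

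In this paper, we take up the three extensions together and classify all criteria that satisfy the regularity conditions given below. Unless P = NP, the tractable ones are described exactly by two classical weakenings of independence: quasi-concavity for mixed strategies, and betweenness for pure strategies. We also derive, from the curvature of the indifference surfaces, a lower bound on the cost of precision. It is tight for mixed strategies under the usual RDU models.

The main contribution is this lower bound. Its closest antecedent is the NP-hardness of quadratic programming with one negative eigenvalue (Pardalos and Vavasis, 1991). There, the reduction chooses the objective and may impose arbitrary linear constraints. Here, the objective is imposed, and only decision and chance nodes are available. The matching algorithms rely on standard tools.

The first three sections introduce the model and state the main theorems. We then show how rolling back can imitate a curved surface, and deduce the hardness results. The algorithms come next, followed by the application to RDU.

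## Decision Criteria

The consequences are numbered $0,\dots,d$ from worst to best, with $k=d+1\ge3$. We identify a lottery with its decumulative vector $x$, where $x_i$ is the probability of getting consequence $i$ or better. The set of lotteries is
$$\Delta=\{x\in\mathbb R^d: 1\ge x_1\ge\dots\ge x_d\ge0\},$$
and stochastic dominance is the coordinatewise order. We write $|\cdot|$ for the Euclidean norm, and "smooth" means $C^\infty$.

A criterion $V:\Delta\to\mathbb R$ is *regular* if it satisfies three conditions.

- **(R1)** In the interior of $\Delta$, $V$ is smooth and has positive partial derivatives.
- **(R2)** For rational $x$, $V(x)$ can be computed within $2^{-b}$ in time polynomial in $b$ and the size of $x$.
- **(R3)** There is a polynomial $\nu$ with the following properties for all integers $b\ge1$. If $|x-y|\le2^{-\nu(b)}$, then $|V(x)-V(y)|\le2^{-b}$. If $x\ge y$ and $|x-y|\ge2^{-b}$, then $V(x)-V(y)\ge2^{-\nu(b)}$.

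This is an effective version of the smooth preferences of Machina (1982). It allows zero or infinite slopes on the boundary. We call $V$ *strongly regular* if it satisfies (R2), is smooth in a neighbourhood of $\Delta$, and has positive partial derivatives on all of $\Delta$. Condition (R3) is then automatic.

**Example 2.** *Given rational utilities $u_0<\dots<u_d$ and a weighting function $\varphi$ with $\varphi(0)=0$ and $\varphi(1)=1$, let*
$$RDU(x)=u_0+\sum_{i=1}^d w_i\,\varphi(x_i),\qquad w_i=u_i-u_{i-1}.$$
*Call $\varphi$ regular if it satisfies (R1)–(R3) on $[0,1]$. Then RDU is regular. This covers the powers $p^\gamma$ with rational $\gamma>0$, and the functions of Tversky and Kahneman (1992) and Prelec (1998) with their usual parameters.*

A real number is *efficiently computable* if it can be approximated within $2^{-b}$ in time polynomial in $b$. By finite differences, every partial derivative of a regular $V$ at a fixed rational interior point is efficiently computable.

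## Decision Graph

A *decision graph* $\mathcal G$ is a rooted acyclic graph with decision nodes, chance nodes and terminal nodes. The edges leaving a chance node carry rational probabilities, and each terminal node carries a consequence. We also allow a rational lottery at a terminal node, as shorthand for one more chance node. Decision trees are a special case. An MDP with a horizon written in unary and a consequence attached to each final state becomes a decision graph by taking one copy of each state per stage.

A *mixed strategy* assigns to each decision node a distribution on its successors. It is *pure* if each distribution is concentrated on one successor. Strategies are evaluated at the root, as in resolute choice.

The probabilities of traversing the edges form a unit flow from the root, which splits at chance nodes in the prescribed proportions. Conversely, normalizing such a flow at the decision nodes gives a strategy that induces it. The set $P\subseteq\Delta$ of achievable lotteries is therefore the linear image of a polytope with a description of polynomial size. A strategy achieving a given rational point of $P$ is found by linear programming. Strategies that use the history, or randomize once at the start, also induce such flows and achieve nothing more.

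For a fixed $V$, the problem MIXED($V$) is the following.

INSTANCE: a decision graph $\mathcal G$ and a precision $\varepsilon=2^{-b}$.

TASK: find a mixed strategy whose value is within $\varepsilon$ of the best one.

The problem PURE($V$) is the same with pure strategies throughout. We write poly for a polynomial in the encoding length $|\mathcal G|$ and $\log(1/\varepsilon)$. A problem is *polynomial* if it can be solved in time poly. Its *exponent* is the infimum of the $\beta\ge0$ for which it can be solved in time $\varepsilon^{-\beta}\,\mathrm{poly}$. All constants may depend on $V$.

We use the strong exponential time hypothesis, SETH (Impagliazzo and Paturi, 2001), through one consequence. There is no $c<1$ for which satisfiability of CNF formulas with $N$ variables can be decided in time $2^{cN}$ times a polynomial in the formula size.

## Quasi-Concavity and Betweenness

Consider the following inequalities, for $x,y\in\Delta$ and $\alpha\in[0,1]$:
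$$\min\{V(x),V(y)\}\le V(\alpha x+(1-\alpha)y)\le\max\{V(x),V(y)\}.$$
The criterion is *quasi-concave* if the first always holds, and *quasi-convex* if the second always holds. It satisfies *betweenness* if both do (Chew, 1983; Dekel, 1986).

The *curvatures* of $V$ at $x$ are the $d-1$ eigenvalues of the form $\nabla^2V(x)$ restricted to the hyperplane $\nabla V(x)^\perp$. A positive curvature is a direction in which mixing nearby indifferent lotteries is harmful. The *index* $r(V)$ is the largest number of positive curvatures at an interior point. For strongly regular $V$, we also let $\bar r(V)$ be the largest number of non-negative curvatures at a point of $\Delta$.

A $C^2$ function with nowhere vanishing gradient on an open convex set is quasi-concave if and only if it has no positive curvature (Crouzeix, 1980). By continuity, a regular $V$ is thus quasi-concave on $\Delta$ exactly when $r(V)=0$. Likewise, it is quasi-convex exactly when it has no negative curvature.

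**Theorem 1.** *Let $V$ be regular.*

*(a) MIXED($V$) is polynomial if $V$ is quasi-concave, and NP-hard otherwise.*

*(b) PURE($V$) is polynomial if $V$ satisfies betweenness, and NP-hard otherwise.*

**Theorem 2.** *Let $V$ be regular.*

*(a) Under SETH, the exponents of MIXED($V$) and PURE($V$) are at least $r(V)/2$.*

*(b) If $V$ is strongly regular, the exponent of MIXED($V$) is at most $\bar r(V)/2$. Moreover, $\bar r=r$ on an open and dense set of strongly regular criteria, for the $C^2$ norm on $\Delta$.*

## Rolling Back as a Circuit

Suppose that the values at the terminal nodes are affine functions of a parameter $\lambda\in\mathbb R^r$. Rolling back then computes a convex function of $\lambda$. We need to know which functions arise in this way.

A *circuit* is an acyclic graph whose leaves are rational affine functions of $\lambda$. Each gate computes either the maximum of its inputs or a linear combination of them with non-negative rational coefficients. These are essentially the input convex networks of Amos, Xu, and Kolter (2017). A circuit is *normal* if all its linear gates are convex combinations, so that its gates can be read as decision and chance nodes.

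The *mass* of a leaf $a\cdot\lambda+a_0$ is $\|a\|_1+|a_0|$. The mass of a gate is obtained by applying the gate to the masses of its inputs. The mass of a circuit is that of its output.

**Lemma 1.** *A circuit of mass $M$ can be transformed in polynomial time into a normal circuit for the same function, all of whose leaves have mass at most $M$.*

**Proof.** Replace each node computing $F$, of mass $m>0$, by a node computing $\hat F=MF/m$. Nodes of mass zero compute $0$ and become the zero leaf. If $F=\sum_jt_jF_j$, then $\hat F=\sum_j(t_jm_j/m)\hat F_j$ is a convex combination. If $F=\max_jF_j$, then $\hat F=\max_j(m_j/m)\hat F_j$, and each term is a convex combination of $\hat F_j$ and the zero leaf. The masses have polynomial encoding length, since each path uses each coefficient at most once. ∎

The next construction uses repeated folding, as in Ben-Tal and Nemirovski (2001) and Yarotsky (2017). Efficient approximation of the square by convex networks also appears in Hundrieser, Kong, and Schmidt-Hieber (2026). We need in addition to prescribe the points of contact with the parabola.

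**Lemma 2.** *Let $a$ and $c_1,\dots,c_n>0$ be rational, and put $R_i=\sum_{j>i}c_j$. Assume that $c_i\ge R_i$ for all $i$, and that $|a|+R_0\le h\le1$. Let $S=\{a\pm c_1\pm\dots\pm c_n\}$. One can build in polynomial time a circuit of mass at most $4h$ that computes $s^2-\operatorname{dist}(s,S)^2$ for all $s\in\mathbb R$.*

**Proof.** Put $y_0=s-a$ and $y_i=|y_{i-1}|-c_i$. Since $c_i\ge R_i$, a nearest point to $y_{i-1}$ in the symmetric set $\{\pm c_i\pm\dots\pm c_n\}$ can be chosen with its first sign equal to that of $y_{i-1}$. By induction, $\operatorname{dist}(s,S)=|y_n|$.

Let $H_i(t)=s^2-y_i^2+2ty_i$. This is a function of $s$ that depends affinely on $t$. We compute $H_i(R_i)$ and $H_i(-R_i)$ for $i=0,\dots,n$. The output is $H_n(0)$.

For $t=\pm R_0$, the function $H_0(t)=2(a+t)s-a^2-2ta$ is a leaf of mass at most $2h+h^2$. For $i\ge1$ and $t=\pm R_i$, we have $0\le c_i+t\le R_{i-1}$. Expanding $y_i$ then gives
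$$H_i(t)=\max\{H_{i-1}(c_i+t),\,H_{i-1}(-c_i-t)\}-c_i^2-2tc_i .$$
Both arguments of the maximum are convex combinations of $H_{i-1}(R_{i-1})$ and $H_{i-1}(-R_{i-1})$. This step adds at most $c_i^2+2R_ic_i=R_{i-1}^2-R_i^2$ to the mass. The total mass is at most $2h+h^2+R_0^2\le4h$. ∎

In particular, $a=0$ and $c_i=2^{-i}$ give a circuit of mass at most $4$ that is within $4^{-n}$ of $s^2$ on $[-1,1]$.

Parabolas are enough for NP-hardness. The exact exponent requires us to follow an indifference surface to arbitrarily high order, although circuits cannot subtract.

Call a rational polynomial in $\lambda$ *realizable* if there are constants $\rho,M>0$ with the following property. For every $b$, one can build, in time polynomial in $b$, a circuit of mass at most $M$ that is within $2^{-b}$ of the polynomial on $|\lambda|\le\rho$. Affine functions are realizable, and so are non-negative rational combinations of realizable polynomials.

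**Lemma 3.** *For every $D\ge2$ there is a rational $\kappa>0$ such that, for every monomial $\lambda^\alpha$ of degree between $3$ and $D$, there are realizable polynomials*
$$g_\alpha^\pm=\kappa|\lambda|^2\pm\lambda^\alpha+O(|\lambda|^{D+1}).$$

**Proof.** *Squaring.* We first show that if $f(0)=0$ and both $q+f$ and $q-f$ are realizable, then $f^2+\tau q$ is realizable for every rational $\tau>0$.

Put $T=\tau/4$. By Lemmas 1 and 2, take a normal circuit that approximates $s^2$ on $[-1,1]$, with leaves $as+a_0$ of mass at most $4$. Replace each leaf by
$$\frac{4+a}{2T}(q+f)+\frac{4-a}{2T}(q-f)+a_0=\frac{4q}{T}+a\frac fT+a_0 .$$
Maxima and convex combinations commute with adding a common function. The output therefore approximates $4q/T+(f/T)^2$ on a ball where $|f|\le T$. Now multiply by $T^2$, and substitute circuits for $q\pm f$. Normal gates do not amplify errors or masses, so the error is as small as required and the mass stays bounded. This proves the claim. With $q=0$, it shows that squares of rational linear forms are realizable.

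*Leading terms.* For $j\ge2$, let $K_j$ be the set of rational homogeneous forms $p$ of degree $j$ such that some realizable polynomial equals $\kappa|\lambda|^2+p+O(|\lambda|^{j+1})$, for some rational $\kappa\ge0$. One may always increase $\kappa$, and $K_j$ is closed under non-negative rational combinations. We show by induction that $K_j$ contains all rational forms of degree $j$.

For $j=2$, the polynomials $|\lambda|^2\pm\lambda_i^2$ and $|\lambda|^2\pm2\lambda_i\lambda_l$ ($i\ne l$) are sums of squares of rational linear forms.

Assume the assertion for $j$. Let $\lambda_ip$ be a signed monomial of degree $j+1$, and take realizable $g^\pm=\kappa|\lambda|^2\pm p+O(|\lambda|^{j+1})$. Put
$$q=\tfrac12(g^++g^-),\qquad f=\lambda_i+\tfrac12(g^+-g^-).$$
Then $f(0)=0$, and $q\pm f=g^\pm\pm\lambda_i$ are realizable. Let $R$ be the part of $q$ of degree $j+1$. Since $2j\ge j+2$,
$$f^2+\tau q+\sum_{l\ne i}\lambda_l^2=(1+\tau\kappa)|\lambda|^2+2\lambda_ip+\tau R+O(|\lambda|^{j+2}).$$
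Hence $\lambda_ip+\tau R/2\in K_{j+1}$ for every rational $\tau>0$, and $R$ does not depend on $\tau$.

Thus $K_{j+1}$ contains rational points arbitrarily close to each signed monomial. Choose one sufficiently close point for each. Their convex hull contains a neighbourhood of $0$ in the space of forms of degree $j+1$. Every rational form of that degree is then a non-negative rational combination of these points.

*Remaining terms.* Start from a realizable polynomial witnessing that $\pm\lambda^\alpha\in K_j$, where $j$ is the degree of $\lambda^\alpha$. Cancel its terms of degree $j+1,\dots,D$, in that order, by adding realizable polynomials. Finally, add multiples of $|\lambda|^2$ to make $\kappa$ the same for all monomials and signs. ∎

## Computational Complexity

We now encode truth assignments as points of a small grid. The decision graph will have achievable lotteries that come close to a fixed indifference surface only at points corresponding to satisfying assignments.

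**Proposition 1.** *Let $V$ be regular with index $r\ge1$, and fix $D\ge2$. There is a rational lottery $x^0$ with the following property. From a CNF formula with $rn$ variables and $m$ non-empty clauses, one can compute in polynomial time a decision graph and a rational $\varepsilon>0$, with*
$$1/\varepsilon=O\big((m4^n)^{(D+1)/(D-1)}\big),$$
*such that:*

*(i) if the formula is satisfiable, some pure strategy has value at least $V(x^0)-9\varepsilon$;*

*(ii) otherwise, every mixed strategy has value at most $V(x^0)-13\varepsilon$.*

**Proof.** *Local coordinates.* Having at least $r$ positive curvatures is an open condition, so it holds at a rational interior point $x^0$. Let $e$ be the multiple of the first unit vector with $\nabla V(x^0)\cdot e=1$. Choose a $d\times r$ matrix $B$ with
$$\nabla V(x^0)^{\mathsf T}B=0,\qquad B^{\mathsf T}\nabla^2V(x^0)B=\tfrac12I .$$
To obtain $B$, take rational vectors close to a basis of a positive definite subspace of the tangent hyperplane. Project them onto that hyperplane along $e$, and apply Gram–Schmidt for the form $2\nabla^2V(x^0)$. The entries of $B$ and $e$ are then efficiently computable.

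By the implicit function theorem, the equation $V(x^0+B\xi-ve)=V(x^0)$ defines near $0$ a smooth function $v=\psi_1(\xi)=|\xi|^2/4+O(|\xi|^3)$. Restrict $\psi_1$ to a closed ball on which it is strongly convex. Its convex conjugate $\psi_1^*(\lambda)=\max_\xi(\xi\cdot\lambda-\psi_1(\xi))$ is smooth near $0$, where it equals $|\lambda|^2+O(|\lambda|^3)$.

For a small rational $\theta>0$, put
$$X(\xi,v)=x^0+\theta B\xi-\theta^2ve,\qquad \psi(\xi)=\theta^{-2}\psi_1(\theta\xi),\qquad \psi^*(\lambda)=\theta^{-2}\psi_1^*(\theta\lambda).$$
If $\theta$ is small enough, the following facts hold for $|\xi|,|v|,|\lambda|\le1$. The point $X(\xi,v)$ is interior to $\Delta$, and $|\nabla\psi(\xi)|\le|\xi|$. By the mean value theorem in $v$,
$$V(X(\xi,v))-V(x^0)=\omega\,(\psi(\xi)-v)\quad\text{for some }\omega\in[\theta^2/2,\,2\theta^2].\tag{1}$$
By conjugacy,
$$\psi(\xi)+\psi^*(\lambda)\ge\xi\cdot\lambda,\quad\text{with equality if }\lambda=\nabla\psi(\xi).\tag{2}$$

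*Imitating the conjugate.* Write the Taylor polynomial of degree $D$ of $\psi^*$ at $0$ as $|\lambda|^2+\sum_\alpha t_\alpha\lambda^\alpha$, where the sum runs over degrees $3$ to $D$. Each $t_\alpha$ is obtained from derivatives of $V$ at $x^0$ by a fixed sequence of arithmetic operations and square roots. It is therefore efficiently computable.

Apply Lemma 3. Let $\rho\le1$ and $M$ be a rational radius and a mass bound valid for all the $g_\alpha^\pm$. Let $g_\alpha$ be $g_\alpha^+$ or $g_\alpha^-$ according to the sign of $t_\alpha$, and put
$$\sigma=\sum_\alpha|t_\alpha|,\qquad \mu=1-\kappa\sigma,\qquad \Psi=\mu|\lambda|^2+\sum_\alpha|t_\alpha|\,g_\alpha .$$
The functions $\Psi$ and $\psi^*$ have the same Taylor polynomial of degree $D$. As $\theta\to0$, we have $\sigma=O(\theta)$, and both Taylor remainders are $O(\theta)|\lambda|^{D+1}$ on the unit ball. We can thus fix $\theta$, independently of the formula, so that also $\mu\ge1/2$, $M\sigma\le\rho/4$, and
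$$|\Psi(\lambda)-\psi^*(\lambda)|\le|\lambda|^{D+1}/16\qquad(|\lambda|\le1).\tag{3}$$

*Encoding the formula.* Let $h$ be the largest power of $1/2$ such that
$$h\le\frac{\rho}{8r}\qquad\text{and}\qquad(2rh)^{D+1}\le\gamma,\quad\text{where }\gamma=\frac{h^2\,4^{-n}}{16m}.$$
Then $1/h=O((m4^n)^{1/(D-1)})$, and hence $1/\gamma=O((m4^n)^{(D+1)/(D-1)})$.

Identify the truth assignments with the points of the grid $h2^{-n}\{0,\dots,2^n-1\}^r$, through their $rn$ binary digits. Let $S_j$ be the set of grid points that satisfy clause $j$, and put
$$\Pi(\lambda)=\frac1m\sum_{j=1}^m\operatorname{dist}(\lambda,S_j)^2 .$$
If the formula is satisfiable, $\Pi$ vanishes at a grid point. Otherwise $\Pi\ge4\gamma$ everywhere. Indeed, a grid point nearest to $\lambda$ violates some clause, and all other grid points are at distance at least $h2^{-n}/2$ from $\lambda$.

Grid points have norm at most $rh$, so $\Pi(\lambda)\ge|\lambda|^2/4$ when $|\lambda|\ge2rh$. Applying (3) separately inside and outside the ball of radius $2rh$ gives
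$$|\Psi-\psi^*|\le\gamma/16+\Pi/4\qquad(|\lambda|\le1).\tag{4}$$

The grid points that satisfy one literal form a product of $r$ sets, one of which has a frozen digit. Each factor is a set as in Lemma 2, with each $c_i$ equal to half the weight of a free digit. Add the $r$ corresponding circuits, take the maximum over the literals of each clause, and average over the clauses. The result computes $|\lambda|^2-\Pi$ and has mass at most $4rh\le\rho/2$.

Now $\Psi-\mu\Pi=\mu(|\lambda|^2-\Pi)+\sum_\alpha|t_\alpha|g_\alpha$ is a non-negative combination. Rounding its coefficients and using circuits for the $g_\alpha$, we build in polynomial time a circuit $F$ of mass at most $\rho$ such that
$$|F-(\Psi-\mu\Pi)|\le\gamma/16\qquad(|\lambda|\le\rho).\tag{5}$$

*The decision graph.* Make $F$ normal by Lemma 1. Take its output as the root, its maxima as decision nodes, and its convex combinations as chance nodes. Replace each leaf $\xi\cdot\lambda-v$ by the lottery $X(\xi,v)$.

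A mixed strategy determines an average $(\xi,v)$ of the leaves, with $|\xi|,|v|\le\rho$. Since $X$ is affine, its lottery is $X(\xi,v)$. By rolling back, $F(\lambda)$ is the maximum of $\xi\cdot\lambda-v$ over all mixed strategies, and a pure strategy attains it. Set $\varepsilon=\theta^2\gamma/32$.

*Proof of (i).* Let $\lambda$ be a satisfying grid point. By (4) and (5), $F(\lambda)\ge\psi^*(\lambda)-\gamma/8$. For a pure strategy attaining $F(\lambda)$, inequality (2) gives
$$\psi(\xi)-v\ge\xi\cdot\lambda-v-\psi^*(\lambda)\ge-\gamma/8 .$$
By (1), its value is at least $V(x^0)-8\varepsilon$.

*Proof of (ii).* Take any mixed strategy and put $\lambda=\nabla\psi(\xi)$, so that $|\lambda|\le\rho$. By (2), (4) and (5),
$$\psi(\xi)-v=\xi\cdot\lambda-v-\psi^*(\lambda)\le F(\lambda)-\psi^*(\lambda)\le\frac\gamma8-\frac{\Pi(\lambda)}4\le-\frac{7\gamma}8 .$$
By (1), its value is at most $V(x^0)-14\varepsilon$.

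It remains to make the terminal lotteries rational. They are efficiently computable, and they lie in a fixed compact convex subset of the interior of $\Delta$, near which $V$ is Lipschitz. Rounding them to $O(\log(1/\varepsilon))$ bits changes the value of every strategy by at most $\varepsilon$. ∎

Evaluating an $\varepsilon$-optimal strategy, pure or mixed, therefore decides satisfiability. With $D=2$, this proves that both problems are NP-hard when $V$ is not quasi-concave.

It also proves Theorem 2(a). Pad a formula so that its number of variables is $N=rn$. An algorithm running in time $\varepsilon^{-\beta}\,\mathrm{poly}$ decides it in time $2^{cN}$ times a polynomial, where
$$c=\frac{2\beta}{r}\cdot\frac{D+1}{D-1}.$$
If $\beta<r/2$, then $c<1$ for large $D$, which contradicts SETH.

The remaining hardness case uses the subset sum device familiar from multi-objective MDPs (e.g., Delgrange et al., 2020).

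**Proposition 2.** *If $V$ is regular and not quasi-convex, then PURE($V$) is NP-hard.*

**Proof.** There is a negative curvature at some rational interior point $x^0$. As above, choose an efficiently computable tangent vector $z$ with $z^{\mathsf T}\nabla^2V(x^0)z=-2$. Fix a rational $\theta>0$ such that, for $|t|\le\theta$, the point $x^0+tz$ is interior and $V(x^0+tz)\le V(x^0)-t^2/2$.

Take an instance $a_1,\dots,a_n$ of PARTITION with sum $A$. A chance node leads with probability $a_i/A$ to a choice between $x^0+\theta z$ and $x^0-\theta z$. A pure strategy yields $x^0+tz$ with $t=\theta\sum_i\pm a_i/A$. Its value is $V(x^0)$ if the signed sum is zero, and at most $V(x^0)-\theta^2/(2A^2)$ otherwise. Rounding as before preserves a constant fraction of this gap. ∎

## Algorithms

We use the ellipsoid method in the following form (Grötschel, Lovász, and Schrijver, 1988, Section 4.3). Let $K$ be a convex body, given with an inscribed and an enclosing ball. Suppose that for all rational $y$ and $\delta>0$ we can, in polynomial time, correctly assert one of two statements: that $y$ is within $\delta$ of $K$, or that the ball of radius $\delta$ around $y$ is not contained in $K$. Then we can find a point within $\delta$ of $K$ that optimizes a given linear function over $K$ up to $\delta$. The time is polynomial in the size of the data and $\log(1/\delta)$.

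**Proposition 3.** *If $V$ is regular and quasi-concave, then MIXED($V$) is polynomial.*

**Proof.** Let $\mathbf 1$ be the best lottery, and take a rational level $c\le V(\mathbf 1)-\varepsilon$. The sets $U=\{x\in\Delta:V(x)\ge c\}$ and
$$K=\{(x,t):x\in U,\ \operatorname{dist}_\infty(x,P)\le t\le3\}$$
are convex. By (R3), $K$ contains a known ball of radius $2^{-\mathrm{poly}}$ near $(\mathbf 1,2)$.

To answer a query $(x,t),\delta$, let $x'$ be $x$ with its first coordinate lowered by $\delta$. Test exactly whether $x,x'\in\Delta$ and $\operatorname{dist}_\infty(x,P)\le t\le3$. If a test fails, the ball is not contained in $K$. Otherwise (R3) gives a known lower bound $\eta$ on $V(x)-V(x')$, with $\log(1/\eta)$ polynomial in $\log(1/\delta)$. Evaluating $V(x)$ within $\eta/4$ then certifies either $V(x)\ge c$ or $V(x')<c$, which answers the query.

Minimize $t$ over $K$ with accuracy $\delta$, and take a point of $P$ nearest to the resulting $x$. If $P$ meets $U$, this point is within $O(\delta)$ of $U$. By (R3), its value is at least $c-\varepsilon$ for a suitable $\delta=2^{-\mathrm{poly}}$. After evaluating it, we either hold a strategy of value at least $c-O(\varepsilon)$, or know that the optimum is below $c$. Bisection on $c$ gives an $O(\varepsilon)$-optimal strategy. ∎

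If $V$ is quasi-convex, a mixed strategy can be made pure with a loss of at most $\varepsilon$. Indeed, a run visits each decision node at most once, so the lottery is affine in the distribution used at that node. By quasi-convexity, some single successor does at least as well as that distribution. We fix the nodes one at a time, evaluating the candidates within $\varepsilon/(2|\mathcal G|)$.

Hence PURE($V$) is polynomial under betweenness. With Propositions 1–3, this proves Theorem 1.

For criteria that are not quasi-concave, we discretize only the troublesome directions, as Vavasis (1992) does for quadratic programs.

**Proposition 4.** *If $V$ is strongly regular, then MIXED($V$) can be solved in time $\varepsilon^{-\bar r/2}\,\mathrm{poly}$, where $\bar r=\bar r(V)$.*

**Proof.** Fix $y\in\Delta$. There is an $\bar r\times d$ matrix $A$ such that $\nabla^2V(y)$ is negative definite on $\ker A\cap\nabla V(y)^\perp$. By compactness of the unit sphere, the form
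$$\nabla^2V(y)-C\,\nabla V(y)\nabla V(y)^{\mathsf T}-CA^{\mathsf T}A$$
is negative definite for a large integer $C$.

The function $W=-\exp(-CV)/C$ has Hessian $\exp(-CV)(\nabla^2V-C\nabla V\nabla V^{\mathsf T})$. After rescaling $A$ and making it rational, $W(x)-|Ax|^2$ thus has a negative definite Hessian at $y$. It is concave on a rational box $Q$ around $y$. Finitely many such boxes cover $\Delta$, and they depend only on $V$.

On each box, the function $W_\lambda(x)=W(x)-|Ax-\lambda|^2$ is concave for every $\lambda$, and is at most $W$. Let $\lambda$ range over a grid of spacing $\Theta(\sqrt\varepsilon)$ that covers $A(Q)$. This grid has $O(\varepsilon^{-\bar r/2})$ points, and $\max_\lambda W_\lambda\ge W-O(\varepsilon)$ on $Q$.

If $P\cap Q\ne\emptyset$, maximize each $W_\lambda$ over $P\cap Q$ within $\varepsilon$. This takes time poly: apply the ellipsoid method to a truncated hypograph of $W_\lambda-L\operatorname{dist}_\infty(\cdot,P\cap Q)$ over $Q\cap\Delta$, where $L$ is a Lipschitz constant of $W_\lambda$, and project onto $P\cap Q$. Since $V$ is an increasing Lipschitz function of $W$, the best of all the points found is $O(\varepsilon)$-optimal. ∎

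To finish the proof of Theorem 2(b), let $\Lambda_j$ be the maximum over $\Delta$ of the $j$-th largest curvature. It depends continuously on $V$ in the $C^2$ norm. The index $r$ counts the positive $\Lambda_j$, and $\bar r$ counts the non-negative ones. They agree on the open set where no $\Lambda_j$ is zero.

For density, take the largest $j$ with $\Lambda_j=0$, attained at some $y$. Adding $t|x-y|^2$ to $V$, for small $t>0$, raises all curvatures at $y$. This makes $\Lambda_1,\dots,\Lambda_j$ positive and keeps the others negative. By continuity, $t$ and $y$ can be replaced by nearby rational values.

## Application to Rank Dependent Utility

The usual weighting functions are singular at $0$ or $1$, so the upper bound needs a separate argument.

**Theorem 3.** *Fix a regular weighting function $\varphi$ and $k\ge3$ distinct rational utilities.*

*(a) MIXED(RDU) is polynomial if $\varphi$ is concave, and NP-hard otherwise. PURE(RDU) is NP-hard unless $\varphi$ is the identity.*

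*(b) Suppose that $\varphi$ is not concave and that $p^2(1-p)^2\varphi''(p)$ is bounded. Then MIXED(RDU) can be solved in time $\varepsilon^{-(k-2)/2}\,\mathrm{poly}$, and under SETH its exponent is exactly $(k-2)/2$. If $\varphi$ is also convex, the same holds for PURE(RDU).*

The boundedness condition holds for all the functions of Example 2.

**Proof.** The Hessian of RDU is diagonal, with entries $w_i\varphi''(x_i)$. If $\varphi$ is concave, so is RDU. Otherwise $\varphi''>0$ on some interval. Taking all the $x_i$ in this interval makes the Hessian positive definite, so the index is $d-1=k-2$. In the same way, an interval where $\varphi''<0$ yields a negative curvature. Part (a) and the lower bounds now follow from Theorems 1 and 2.

For the algorithm, cut $[0,1]$ at the points $2^{-j}$ and $1-2^{-j}$, for $1\le j\le J$. By (R3), some $J$ polynomial in $\log(1/\varepsilon)$ makes $\varphi$ vary by at most $\varepsilon$ on the two end intervals. On any other interval, of length $\ell$, we have $|\varphi''|=O(\ell^{-2})$. Cut each of these into $\lceil\varepsilon^{-1/2}\rceil$ equal parts. Interpolating sufficiently accurate rational values gives a strictly increasing piecewise linear function within $O(\varepsilon)$ of $\varphi$, with $m=\varepsilon^{-1/2}\,\mathrm{poly}$ pieces.

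The corresponding criterion $\tilde V$ is affine on each of $m^d$ boxes. Group the boxes into $O(m^{d-1})$ diagonal chains, in which the top corner of a box is the bottom corner of the next. Along a chain, the ranges of $\tilde V$ are consecutive intervals. At most two of them contain a given level $c$, and binary search finds them. Hence $O(m^{d-1})$ linear programs find a point of $P$ with $\tilde V=c$, if there is one.

Since $P$ is convex, $\tilde V(P)$ is an interval. Bisection on $c$, starting from the value of any strategy, therefore gives an $O(\varepsilon)$-optimal strategy. If $\varphi$ is convex, so is RDU, and this strategy can be made pure. ∎

**Example 3.** *The television game studied by Jeantet and Spanjaard (2008) has sixteen consequences. Over all decision graphs with these consequences, and under SETH, the exponent of the mixed strategy problem is exactly $7$ for their risk-averse function $p^2$. For their risk-seeking function $\sqrt p$, the same problem is polynomial.*

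We finally return to mixed strategies in decision trees, with any number of consequences.

**Theorem 4.** *Fix a regular $\varphi$. Consider decision trees whose rational utilities in $[0,1]$ are part of the input. Finding an $\varepsilon$-optimal mixed strategy for RDU is polynomial if $\varphi$ is concave. Otherwise it is NP-hard, even when $1/\varepsilon$ is polynomial in the size of the tree.*

**Proof.** For concave $\varphi$, the proof of Proposition 3 applies. Its steps are polynomial in $d$, and the bounds required in (R3) are polynomial in the input size.

Otherwise fix a rational $a\in(0,1)$ with $\varphi''(a)>0$. Take an instance of MAX-CUT with $n$ vertices and $m$ edges. For the $t$-th edge $\{i,j\}$, define linear forms on $\mathbb R^n$ by
$$\ell_{2t-1}(s)=s_i-s_j=-\ell_{2t}(s).$$
Let $\delta=c/(nm^2)$, for a small rational constant $c>0$. For $1\le l\le2m$, put $a_l=a-2n\delta l$ and $w_l=1/\varphi'(a_l)$. These increments define $2m+1$ utilities, starting from $u_0=0$.

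The root draws a vertex $i$ uniformly. The agent then chooses between the two lotteries with coordinates $a_l\pm n\delta\,\ell_l(e_i)$, where $e_i$ is the $i$-th unit vector. These coordinates are non-increasing in $l$ and lie in $(0,1)$.

Mixed strategies correspond to vectors $s\in[-1,1]^n$, and yield $x_l=a_l+\delta\ell_l(s)$. In the Taylor expansion of RDU, the linear terms cancel because $\sum_l\ell_l=0$. Since $|a_l-a|\le4nm\delta$, we obtain
$$RDU=\sum_lw_l\varphi(a_l)+\delta^2\Big(\frac{\varphi''(a)}{\varphi'(a)}\sum_{\text{edges }\{i,j\}}(s_i-s_j)^2+O(c)\Big).$$
The sum over the edges is convex in $s$. Its maximum on the cube is therefore attained at a vertex, and equals four times the size of a maximum cut. For small $c$, knowing the optimal value within $c\delta^2$ determines this size.

Finally, round the $w_l$ within $c\delta^2/m$, and divide the utilities by their range, which is $O(m)$. The required precision remains inverse polynomial. ∎

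## Conclusion

For regular criteria on a fixed set of consequences, and unless P = NP, efficient planning in decision graphs is possible exactly under quasi-concavity for mixed strategies, and exactly under betweenness for pure ones. Under SETH, each direction of aversion to mixing adds $1/2$ to the lower bound on the exponent of $1/\varepsilon$. The reductions are local. They also apply to an efficiently computable criterion with kinks, as long as it is smooth, increasing and suitably curved near one interior lottery.

Two questions remain open. The bounds of Theorem 2 do not meet for criteria with $0<r<\bar r$, and we do not know whether the exponent is still $r/2$ there. Nor have we determined the exponent for pure strategies when the criterion is not quasi-convex.
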